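\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\cost}{\mathrm{cost}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\textbf{A Short Proof of Approximate EJR for\\ Equal Shares with Bounded Overspending}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
The Method of Equal Shares with Bounded Overspending (BOS) is a participatory budgeting rule that lets voters pay somewhat more than their share of the budget.
For approval ballots with cost utilities, Papasotiropoulos, Pishbin, Skibski, Skowron and W\k{a}s showed that it provides extended justified representation (EJR) to a group $S$ up to a loss of $\frac{n-|S|}{2|S|}c^*$, where $n$ is the number of voters and $c^*$ is the largest cost of a project.
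We prove their theorem by one short induction, in which the analysis of overspending takes a single line.
The proof also halves the loss, to $\frac{n-|S|}{4|S|}c^*$.
By an example of the same authors, the constant $1/4$ is optimal when ties may be broken arbitrarily.\par}

\tableofcontents

\section{Introduction}

In participatory budgeting (PB), a community votes on how to spend a fixed sum of money on projects of different costs.
A proportional rule gives every like-minded group control over a part of that sum that corresponds to its size.
This demand is commonly formalized as extended justified representation (EJR) \citep{aziz,pps}.
The Method of Equal Shares \citep{ps,pps} meets it up to one project, by giving all voters equal virtual accounts from which they pay for the projects they support.

\citet{bos} observed that strict limits on these accounts can leave much of the money unused, and can block a project that nearly everyone wants.
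Their Method of Equal Shares with Bounded Overspending (BOS) may therefore buy a project whose supporters can cover only a fraction $\alpha$ of its cost.
The shortfall comes out of the common budget, and so it may harm other voters.
Their main theorem \citep[Theorem~3]{bos} limits this harm: for approval ballots with cost utilities, BOS satisfies EJR up to $\frac{n-|S|}{2|S|}c^*$.
Here $S$ is the group in question, $n$ is the number of voters, and $c^*$ is the largest cost of a project.

Their proof, the only one we know of, consists of three claims and a final count of the money spent.
The first claim says that if $S$ is underrepresented, then BOS buys at low prices.
The other two, which take most of the work, bound the overspending.
One perturbs the payments and uses the optimality of $\alpha$ to show that, whenever someone overspends, more than half of the paying voters run out of money.
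The other averages the shortfall over these voters and maximizes the result over the number of payers.

We show that the last two claims are unnecessary, because each voter can be treated on her own.
A voter always holds at least an $\alpha$ fraction of what she is charged, and at a low price she is charged at most $\alpha c^*/|S|$.
Hence she overspends by at most
\[
  (1-\alpha)\cdot\frac{\alpha c^*}{|S|}\le\frac{c^*}{4|S|}.
\]
For approval ballots with cost utilities, this observation gives the following.

\begin{description}
\item[A Short Proof]
The theorem follows from the definition of BOS by one induction over the rounds, with no auxiliary claims (Theorem~\ref{thm:main}).
\item[The Optimal Constant]
The loss drops to $\frac{n-|S|}{4|S|}c^*$.
This closes the gap of a factor of two to the lower bound of \citet{bos}, which holds under worst-case tie-breaking (Proposition~\ref{prop:tight}).
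Moreover, the group only has to agree on one unelected project.
\item[The Variant BOS+]
The same observation, with one more comparison, recovers the known guarantee of $\frac{n-|S|}{2|S|}c^*$ for the variant BOS+ (Theorem~\ref{thm:plus}).
\end{description}

The remaining ingredients of our proof are known.
Bounding prices by comparison with an unelected project is the standard argument for Equal Shares \citep{ps,pps}.
Its use for BOS, and the count of the money spent inside and outside $S$, are due to \citet{bos}.
\citet{bp} noticed that such arguments need just one commonly approved unelected project, which led them to the axiom EJR+.
An induction over the rounds that ends by contradicting the stopping condition appears, for Equal Shares, in the work of \citet[Theorem~3]{skowronb}.
In a different direction, \citet{skowrona} adapts BOS to general feasibility constraints.

\section{Preliminaries}

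We use the model of \citet{bos}.
An \emph{election} consists of a finite set $C$ of \emph{projects} (or \emph{candidates}), a set $V=\{v_1,\dots,v_n\}$ of \emph{voters}, and a \emph{budget} $b$.
Each project $c$ has a cost $\cost(c)\in(0,b]$.
We write $\cost(W)=\sum_{c\in W}\cost(c)$ for $W\subseteq C$, and $c^*=\max_{c\in C}\cost(c)$.

Throughout, we assume \emph{approval ballots with cost utilities}.
That is, voter $v_i$ approves a set $A_i\subseteq C$, and her utility $u_i(c)$ is $\cost(c)$ for $c\in A_i$ and $0$ otherwise.
Utilities add up, so $u_i(W)=\cost(W\cap A_i)$.
A \emph{committee election} is one in which all costs equal $1$ and the budget is an integer $k$.

A nonempty group $S\subseteq V$ \emph{deserves} a set $T\subseteq C$ if each of its members approves all of $T$ and $\cost(T)\le |S|\cdot b/n$.
In the next definition, $t$ may depend on the election and on $|S|$.

\begin{definition}[\citealp{bos}]\label{def:ejr}
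A rule satisfies \emph{EJR up to $t$} if, whenever it returns $W$ and a group $S$ deserves a set $T$, some voter $v_i\in S$ has
$u_i(W)\ge\cost(T)-t-\cost(d)$ for all $d\in T\setminus W$. \hfill$\lrcorner$
\end{definition}

\subsection{Method of Equal Shares with Bounded Overspending}

The rule buys one project per round, and keeps an account $b_i\ge0$ for each voter $v_i$.
Let $W'$ denote the set of projects bought so far.
A project $c$ is \emph{available} if $c\notin W'$ and $\cost(W')+\cost(c)\le b$.
It is \emph{$(\alpha,\rho)$-affordable}, for $\alpha\in(0,1]$ and $\rho>0$, if
\[
  \alpha\,\cost(c)=\sum_{v_i\in V}\min\bigl(b_i,\ \alpha\rho\,u_i(c)\bigr).
\]

\begin{description}
\item[BOS Equal Shares]
Start with $W'=\emptyset$ and $b_i=b/n$ for all voters.
As long as there is a triple $(c,\alpha,\rho)$ such that $c$ is available and $(\alpha,\rho)$-affordable, choose one that minimizes $\rho/\alpha$, breaking ties arbitrarily.
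Add $c$ to $W'$, and replace each $b_i$ by $\max(0,b_i-\rho\,u_i(c))$.
When no such triple is left, return $W'$.
\end{description}

The \emph{payment} of $v_i$ in a round with the triple $(c,\alpha,\rho)$ is
\begin{equation}\label{eq:pay}
  p_i=\min\bigl(b_i/\alpha,\ \rho\,u_i(c)\bigr),
\end{equation}
where $b_i$ is her account at the start of the round.
She \emph{overspends} if $p_i>b_i$.
By affordability, the payments sum to $\cost(c)$.
The new account of $v_i$ equals $\max(0,b_i-p_i)$, because $p_i$ and $\rho\,u_i(c)$ can differ only if both are at least $b_i$.
Thus, if $x_i$ denotes the total that $v_i$ has paid so far, then between rounds
\begin{equation}\label{eq:books}
  \cost(W')=\sum_{v_i\in V}x_i
  \qquad\text{and}\qquad
  b_i=\max(0,\ b/n-x_i).
\end{equation}

\section{Proportionality Guarantees of BOS Equal Shares}

We now prove the theorem of \citet{bos}, with $4|S|$ in place of $2|S|$.

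\begin{theorem}\label{thm:main}
Assume approval ballots with cost utilities, and let $W$ be an outcome of BOS.
If all members of a nonempty group $S$ approve a project $d\notin W$, then some $v_i\in S$ has
\[
  u_i(W)>\frac{|S|}{n}\,b-\frac{n-|S|}{4|S|}\,c^*-\cost(d).
\]
In particular, BOS satisfies EJR up to $\frac{n-|S|}{4|S|}c^*$.
\end{theorem}

\begin{proof}
Put $s=|S|$ and $\delta=c^*/(4s)$, and suppose to the contrary that
\begin{equation}\label{eq:poor}
  u_i(W)\le sb/n-(n-s)\delta-\cost(d)\qquad\text{for all }v_i\in S.
\end{equation}
Before the first round we have
\begin{equation}\label{eq:inv}
  x_i\le u_i(W')/s
  \quad\text{and}\quad
  x_i\le b/n+\delta
  \qquad\text{for all }v_i\in V.
\end{equation}
We show that whenever \eqref{eq:inv} holds, BOS performs another round, after which \eqref{eq:inv} holds again.
This is a contradiction, since $C$ is finite.

\smallskip\noindent
\emph{Step 1: there is another round, and it has $\rho/\alpha\le1/s$.}
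As $W'\subseteq W$, inequalities \eqref{eq:poor} and \eqref{eq:inv} give $s\,x_i\le sb/n-(n-s)\delta-\cost(d)$ for each $v_i\in S$.
By \eqref{eq:books}, each member of $S$ therefore has $b_i\ge\cost(d)/s$.
Summing the payments inside and outside $S$, we also get
\[
  \cost(W')\le\bigl(sb/n-(n-s)\delta-\cost(d)\bigr)+(n-s)(b/n+\delta)=b-\cost(d),
\]
so $d$ is available.
The continuous function $r\mapsto\sum_{v_i\in V}\min(b_i,r\,u_i(d))$ is $0$ at $r=0$ and at least $\cost(d)$ at $r=1/s$, so $d$ is $(1,r)$-affordable for some $r\le1/s$.
Hence BOS does not stop, and it chooses a triple $(c,\alpha,\rho)$ with $\rho/\alpha\le1/s$.

\smallskip\noindent
\emph{Step 2: this round preserves \eqref{eq:inv}.}
Fix any voter $v_i$.
By \eqref{eq:pay}, we have $p_i\le\rho\,u_i(c)\le\alpha\,u_i(c)/s$.
Since $\alpha\le1$, the first inequality in \eqref{eq:inv} is preserved.
By \eqref{eq:pay} again, $b_i\ge\alpha p_i$, and so
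\begin{equation}\label{eq:key}
  p_i-b_i\ \le\ (1-\alpha)\,p_i\ \le\ \alpha(1-\alpha)\,\frac{c^*}{s}\ \le\ \frac{c^*}{4s}.
\end{equation}
If $b_i=0$, then $v_i$ pays nothing.
Otherwise $x_i=b/n-b_i$, and her new total is $b/n+p_i-b_i\le b/n+\delta$.
So the second inequality is preserved too, and the first statement follows.

\smallskip
Finally, let $S$ deserve $T$, so that $\cost(T)\le sb/n$.
The first statement applies to every $d\in T\setminus W$, so a member of $S$ with the largest $u_i(W)$ is as required in Definition~\ref{def:ejr}.
\end{proof}

\begin{corollary}\label{cor:committee}
In an approval-based committee election, let $\ell$ be a positive integer, and let $S$ be a group of at least $\ell n/k$ voters who approve $\ell$ common candidates.
In every outcome of BOS, some member of $S$ approves at least $\ell-\left\lceil\frac{k-\ell}{4\ell}\right\rceil$ winners.
\end{corollary}

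\begin{proof}
This is clear if all the common candidates win.
Otherwise, since $\frac{n-|S|}{|S|}\le\frac{k-\ell}{\ell}$, Theorem~\ref{thm:main} gives a voter $v_i\in S$ with $u_i(W)>\ell-\left\lceil\frac{k-\ell}{4\ell}\right\rceil-1$, and both sides are integers.
\end{proof}

The last inequality in \eqref{eq:key} is an equality for $\alpha=1/2$, which is exactly the fraction that occurs in the lower-bound example of \citet[Section~5.2]{bos}.
Their example thus shows that our constant is optimal, and we recall it for completeness.\footnote{The symbol $\spadesuit$ indicates that the proof is in Appendix~\ref{app:proofs}. Theorem~\ref{thm:main} does not depend on these results.}

\begin{proposition}[$\spadesuit$; \citealp{bos}]\label{prop:tight}
For every integer $\ell\ge1$ there is an approval-based committee election with $n=k=4\ell^2+\ell$ in which a group of $\ell$ voters deserves a set of $\ell$ candidates, but, under some tie-breaking, BOS elects no candidate that any of them approves.
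\end{proposition}

In this election, EJR up to $\kappa\cdot\frac{n-|S|}{|S|}c^*$ requires $0\ge\ell-4\kappa\ell-1$.
For any constant $\kappa<1/4$, this fails once $\ell$ is large.

\subsection{Extension to BOS Equal Shares Plus}

\citet[Section~5.3]{bos} also define a variant that uses the choice of BOS only to decide how much overspending to allow.
As before, $x_i$ is the total paid by $v_i$ so far, and $b_i=\max(0,b/n-x_i)$.

\begin{description}
\item[BOS Equal Shares Plus (BOS+)]
In each round, choose $(c,\alpha,\rho)$ as BOS would.
Put $\Delta=0$ if $\alpha=1$, and otherwise put
\[
  \Delta=\frac{(1-\alpha)\,\cost(c)}{|R|},
  \qquad\text{where }R=\{v_i\in V:\rho\,u_i(c)\ge b_i>0\}.
\]
Define temporary accounts $b_i^*=\max(0,\ b/n+\Delta-x_i)$.\footnote{This is the quantity $b_i+\max(0,\Delta-\mathrm{over}_i)$ from the pseudo-code in \citep[Appendix~C]{bos}, where $\mathrm{over}_i=\max(0,x_i-b/n)$ is the amount overspent so far.}
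Buy an available project $c'$ that is $(1,\rho')$-affordable with respect to these accounts for the smallest $\rho'$.
Each voter $v_i$ pays $\min(b_i^*,\rho'u_i(c'))$.
\end{description}

The original analysis of BOS+ reuses the perturbation argument.
Inequality~\eqref{eq:key} lets us avoid it here as well, though for this rule we keep the original constant.

\begin{theorem}[$\spadesuit$; \citealp{bos}]\label{thm:plus}
With approval ballots and cost utilities, BOS+ satisfies EJR up to $\frac{n-|S|}{2|S|}c^*$.
\end{theorem}

\section{Conclusion}

For approval ballots with cost utilities, the proportionality guarantee of BOS follows from the usual price argument for Equal Shares, a count of the money spent, and the inequality $\alpha(1-\alpha)\le1/4$.
The proof explains why it helps to rank projects by $\rho/\alpha$: to beat a project that a group can pay for in full, a purchase with a small $\alpha$ must charge each voter correspondingly little.
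It also gives the optimal constant for BOS under arbitrary tie-breaking.
We have not determined the optimal constant for BOS+.

\appendix
\section{Proofs Omitted from the Main Text}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The $\ell$ members of the group $S$ approve the same $\ell$ candidates and no others, and nobody else approves these candidates.
The other $4\ell^2$ voters all approve $4\ell^2-\ell$ \emph{shared} candidates.
They are also split into $2\ell$ blocks of size $2\ell$, and each block approves one further candidate of its own.
Every account starts at $1$.

If a candidate with $r$ supporters is $(\alpha,\rho)$-affordable, then $\alpha\le r\alpha\rho$, so $\rho\ge1/r$.
Hence BOS first buys all the shared candidates, with $\alpha=1$ and $\rho=1/(4\ell^2)$.
This leaves $1/(4\ell)$ to each voter outside $S$, that is, $1/2$ to each block.
The candidate of a block now needs $\alpha\le1/2$ and $\rho\ge1/(2\ell)$, and it is affordable with equality in both.
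Its best ratio $\rho/\alpha$ is therefore $1/\ell$, and the candidates of $S$ have no better ratio.
So BOS may buy the candidates of all $2\ell$ blocks, one after another.
It has then spent $4\ell^2-\ell+2\ell=k$, and it stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plus}]
We run the induction from the proof of Theorem~\ref{thm:main} with $\delta=c^*/(2s)$.
The identities \eqref{eq:books} hold for BOS+ too, and Step~1 is valid for any $\delta\ge0$.
Thus, given \eqref{eq:poor} and \eqref{eq:inv}, the project $d$ is available, and the triple $(c,\alpha,\rho)$ exists and has $\rho/\alpha\le1/s$.
Each member of $S$ has $b_i^*\ge b_i\ge\cost(d)/s$, so by the same continuity argument BOS+ buys some project $c'$ with $\rho'\le1/s$.
This preserves the first inequality in \eqref{eq:inv}.
A voter who pays a positive amount for $c'$ ends the round with a total of at most $b/n+\Delta$.
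It therefore remains to show that $\Delta\le\delta$, and we may assume that $\alpha<1$.

Let $p_i$ be the payments \eqref{eq:pay} that BOS would charge for $c$; they satisfy \eqref{eq:key}.
Define $\beta$ by
\[
  \beta\,\cost(c)=\sum_{v_i\in V}\min\bigl(b_i,\rho\,u_i(c)\bigr)=\sum_{v_i\in V}\min(b_i,p_i).
\]
The first sum shows that $\beta\ge\alpha>0$, and the second that $\beta\le1$.
So $c$ is $(\beta,\rho/\beta)$-affordable, and the choice of $(c,\alpha,\rho)$ gives $\rho/\alpha\le\rho/\beta^2$.
Consequently, $1-\alpha\le1-\beta^2\le2(1-\beta)$.
By \eqref{eq:pay}, every voter with $p_i>b_i$ belongs to $R$, so \eqref{eq:key} yields
\[
  (1-\alpha)\,\cost(c)\le2(1-\beta)\,\cost(c)=2\sum_{v_i\in V}\max(0,p_i-b_i)\le|R|\cdot\frac{c^*}{2s}.
\]
Hence $R$ is nonempty and $\Delta\le\delta$, which completes the induction.
EJR up to $(n-s)\delta$ now follows as in the last paragraph of the proof of Theorem~\ref{thm:main}.
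\end{proof}

\end{document}
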